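\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\ML}{\mathcal{ML}}
\newcommand{\nML}{\nu\mathcal{ML}}
\newcommand{\EMDL}{\mathcal{EMDL}}
\newcommand{\MTL}{\mathcal{MTL}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\ESO}{\mathrm{ESO}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\KT}{\mathcal{KT}}
\newcommand{\idis}{\varovee}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\sd}{\mathbin{\triangle}}
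\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\lt}{lt}

\title{The Bisimulation-Invariant Fragments of Dependence Logics:\\ A Trichotomy for Coherent Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which first-order logics with team semantics have a van Benthem theorem over arbitrary, possibly infinite, Kripke models. Dependence logic has none: no logic with a recursively enumerable syntax and decidable model checking on finite models defines exactly its bisimulation-invariant team properties. The same holds for existential second-order logic. We then classify the extensions of first-order logic by the constancy atom and any set of coherent atoms, that is, first-order definable, domain independent and downward closed atoms. The upper dimension of such an atom on $n$ points is polynomially bounded, $2^{\Theta(n)}$, or at least $2^{\Omega(n\log n)}$. According to the fastest of these rates that occurs, the invariant sentences are captured by modal team logic, by a team version of the greatest fixed point fragment of the $\mu$-calculus, or by no effective logic. In the first two cases we also identify the invariant formulas with one free variable. In the first case they have the expressive power of extended modal dependence logic.
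\end{abstract}

\section{Introduction}

A statement of dependence concerns many situations at once. Team semantics, which goes back to Hodges \cite{Hodges}, accounts for this by evaluating formulas on sets of assignments. Väänänen's dependence logic \cite{Va07} adds atoms for functional dependence to first-order logic, and its sentences have the expressive power of existential second-order logic, $\ESO$. Other sets $\cD$ of atoms give other logics $\FO(\cD)$.

On the modal side, teams are sets of worlds. Modal dependence logic is due to Väänänen \cite{Va08}, and its extended version $\EMDL$ to Ebbing et al.\ \cite{EHMMVV}. Hella, Luosto, Sano and Virtema \cite{HLSV} characterized $\EMDL$ by downward closure and bounded team bisimulation. For a separate purpose, the study of formula size, they introduced two invariants. The lower dimension bounds the size of minimal falsifying teams, and the upper dimension counts maximal satisfying teams. Hella, Luosto and Väänänen \cite{HLV} later used the growth of upper dimension to prove arity hierarchies for first-order atoms.

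The standard way to relate a modal logic to a predicate logic is to identify it with the bisimulation-invariant fragment of the latter. This was done for first-order logic by van Benthem \cite{vB}, for monadic second-order logic by Janin and Walukiewicz \cite{JW}, for monadic $\ESO$ by Janin and Lenzi \cite{JL}, and for polynomial time by Otto \cite{Otto}. Kontinen, Müller, Schnoor and Vollmer \cite{KMSV} showed that modal team logic $\MTL$ defines exactly the invariant team properties that are first-order definable. The predicate logic in their theorem has no dependence atoms. So it remains to ask what the modal fragment of dependence logic itself is, and of which logics $\FO(\cD)$ the logic $\EMDL$ is the modal fragment.

In this paper we show that the first question has no effective answer. Call a logic effective if its formulas can be enumerated and its model checking problem on finite models is decidable. Over the class of all Kripke models, no effective logic captures the bisimulation-invariant fragment of dependence logic, whether we consider sentences or formulas evaluated on a team of worlds. The result extends to independence logic and to $\ESO$. It requires that both finite and infinite models are admitted.

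Furthermore, we show that upper dimension determines where this failure begins. Let $\cD$ be any set of domain independent atoms of finite lower dimension, and include the constancy atom in $\FO(\cD)$. We prove that the upper dimension of each atom is polynomially bounded, exponential, or at least $2^{\Omega(n\log n)}$. If only the first rate occurs in $\cD$, the invariant sentences of $\FO(\cD)$ correspond to $\MTL$, and the invariant formulas to $\EMDL$. If the second rate occurs but the third does not, the same holds with greatest fixed points added to the underlying modal logic. If the third rate occurs, no effective logic captures the invariant sentences. For formulas we prove this last assertion when $\cD$ contains the dependence atom $\dep{x,y}$.

The classification rests on viewing $\FO(\cD)$ as existential quantification over the maximal relations that satisfy the atoms. This connects it with Shelah's classification of second-order quantifiers \cite{Sh73,Sh00}. Lemmas \ref{sets} and \ref{inj} are versions of his monadic and one-to-one analyses, proved here in the form that we need. On finite sets those analyses allow intermediate cases, and Lemma \ref{jump} excludes them for our atoms. Similar gaps in growth are known for hereditary classes \cite{LT}, but maximal relations do not form a hereditary class. The first of our cases is close to Galliani's description of the downward closed atoms that add nothing to first-order sentences \cite{Ga}. The second includes unary exclusion logic, studied by Rönnholm \cite{Ro}. In these two cases we use the theorems of van Benthem and of Janin and Lenzi. For an earlier diagonal argument against an effective syntax, in database theory, see \cite{ST}.

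\section{Background}

We begin with the modal logics and the two known characterization theorems that we use. After that we define the logics $\FO(\cD)$ and put them in a normal form.

\subsection{Modal logics and team bisimulation}

Fix a finite nonempty set $\Phi$ of proposition symbols and some $p\in\Phi$. Kripke models $K=(W,R,V)$ over $\Phi$ may be infinite. We write $\KT$ for the class of pairs $(K,T)$ with $T\subseteq W$. Two pairs $(K,T)$ and $(K',T')$ are \emph{team bisimilar} if each world of $T$ is bisimilar to a world of $T'$, and conversely. A class $\cK\subseteq\KT$ is \emph{invariant} if it is closed under team bisimilarity, and \emph{downward closed} if it is closed under passing to subteams.

Let $\ML$ be basic modal logic in negation normal form. Let $\nML$ consist of the closed formulas of the modal $\mu$-calculus, in negation normal form, that use only greatest fixed points. For a formula $\alpha$ of either logic, put
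\begin{align*}
K,T\models\alpha&\quad\Leftrightarrow\quad K,w\models\alpha\text{ for all }w\in T,\\
K,T\models\E\alpha&\quad\Leftrightarrow\quad K,w\models\alpha\text{ for some }w\in T.
\end{align*}
A team satisfies $\varphi\land\psi$ if it satisfies both formulas, and the intuitionistic disjunction $\varphi\idis\psi$ if it satisfies at least one. For $\Lambda\in\{\ML,\nML\}$, let $\Lambda[\idis]$ be the closure of $\Lambda$ under $\idis$. Let $\Lambda[\idis,\E]$ be the closure of the formulas $\alpha$ and $\E\alpha$, for $\alpha\in\Lambda$, under $\land$ and $\idis$. The following normal forms are all we need to know about $\EMDL$ and $\MTL$.

\begin{proposition}[\cite{HLSV,KMSV}]\label{known}
$\EMDL$ and $\ML[\idis]$ define the same subclasses of $\KT$. So do $\MTL$ and $\ML[\idis,\E]$.
\end{proposition}

Kripke models are regarded as first-order structures in the usual way. Monadic $\ESO$ consists of the formulas $\exists\bar U\,\psi$ with $\bar U$ unary and $\psi$ first-order.

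\begin{proposition}[van Benthem \cite{vB}, Janin and Lenzi \cite{JL}]\label{vBJL}
Let a class of pointed Kripke models be closed under bisimulation. If it is first-order definable, it is definable in $\ML$. If it is definable in monadic $\ESO$, it is definable in $\nML$.
\end{proposition}

\subsection{Coherent atoms and their dimension}

An \emph{atom} of arity $r\ge1$ is a class $D$ of $r$-ary relations that contains $\emptyset$ and is closed under injective renaming of elements. Atoms in this sense are domain independent.

\begin{definition}
An atom $D$ is \emph{$k$-coherent}, where $k\ge1$, if a relation belongs to $D$ exactly when all its subsets with at most $k$ tuples do. It is \emph{coherent} if it is $k$-coherent for some $k$. A relation is \emph{$D$-maximal on $M$} if it is maximal among the subsets of $M^r$ that belong to $D$. The \emph{upper dimension} $\Dim_D(n)$ is the number of $D$-maximal relations on an $n$-element set.
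\end{definition}

Coherence was introduced in \cite{Ko}, and it amounts to finite lower dimension in the sense of \cite{HLSV}. A coherent atom is downward closed and first-order definable. Conversely, an atom with these two properties is preserved under substructures, so it is coherent by the {\L}o\'s--Tarski theorem. If $D$ is coherent, Zorn's lemma extends every member of $D$ on $M$ to a $D$-maximal relation on $M$.

\begin{example}\label{ex}
The constancy atom $\dep{x}$ consists of the unary relations with at most one element, and has upper dimension $n$. The exclusion atom $x\mid y$ consists of the binary relations whose domain and range are disjoint, and has upper dimension $2^n-2$ for $n\ge2$. The dependence atom $\dep{x,y}$ consists of the graphs of partial functions, and has upper dimension $n^n$. All three are $2$-coherent.
\end{example}

From now on $\cD$ is a set of coherent atoms. The logic $\FO(\cD)$ is first-order logic in negation normal form, extended by the constancy atom and by the formulas $D(\bar y)$ for $D\in\cD$. We use the usual lax team semantics. A set $X$ of assignments satisfies a literal if all its members do, and it satisfies $D(\bar y)$ if $\{s(\bar y)\mid s\in X\}\in D$. Conjunction is classical, and disjunction writes $X$ as the union of two subteams. The quantifier $\exists y$ extends each assignment by a nonempty set of values for $y$, and $\forall y$ extends it by all values. Dependence logic is $\FO(\cD)$ for the set of all dependence atoms $\dep{\bar x,y}$.

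\subsection{Definability}

There are two natural ways to define a class $\cK\subseteq\KT$ in $\FO(\cD)$. It is \emph{sentence definable} if it is the class of models of a sentence in which $T$ is a unary predicate; this is the convention of \cite{KMSV}. It is \emph{formula definable} if there is a formula $\varphi(x)$, not mentioning $T$, such that $(K,T)\in\cK$ exactly when the team $\{x\mapsto w\mid w\in T\}$ satisfies $\varphi$ in $K$.

The next lemma combines the standard translation of downward closed atoms into $\ESO$ with a passage to maximal relations.

\begin{lemma}\label{nf}
Every sentence, respectively formula $\varphi(x)$, of $\FO(\cD)$ is equivalent to a condition of the form
\[
\exists\bar z\,\exists\bar S\;\psi(\bar z,\bar S),\qquad\text{respectively}\qquad
\exists\bar z\,\exists\bar S\;\forall x\in T\;\psi(x,\bar z,\bar S).
\]
Here $\psi$ is first-order, each $S_i$ ranges over the $D_i$-maximal relations for some fixed $D_i\in\cD$, and in the second form $T$ does not occur in $\psi$. Conversely, on models with at least two worlds, every such condition is equivalent to a sentence, respectively formula, of $\FO(\cD)$.
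\end{lemma}

\begin{proof}
Let $D_1(\bar y_1),\dots,D_m(\bar y_m)$ list the occurrences of atoms in $\varphi$, constancy atoms included. Let $\varphi^*$ be the result of replacing them by $S_1(\bar y_1),\dots,S_m(\bar y_m)$. Then
\begin{equation}\label{star}
X\models\varphi\quad\Leftrightarrow\quad\text{for some $S_1\in D_1,\dots,S_m\in D_m$, all $s\in X$ satisfy $\varphi^*$.}
\end{equation}
For an atom this is downward closure. The induction steps are immediate, since different occurrences have different symbols. As $\varphi^*$ is positive in $\bar S$, the relations may be taken maximal. The maximal relations of the constancy atom are the singletons, and they correspond to the elements $\bar z$.

For the converse, regard $\bar z$ again as singletons. If $D$ is $k$-coherent, let $\beta(\bar u,S)$ say that $\bar u$, together with at most $k-1$ tuples of $S$, forms a relation outside $D$. This is first-order and positive in $S$, because membership of a finite relation in $D$ depends only on the equalities between its entries. If $S\in D$, then $\beta(\bar u,S)$ implies $\bar u\notin S$, and $S$ is maximal exactly when $\forall\bar u\,(S(\bar u)\lor\beta(\bar u,S))$ holds. Add these sentences to $\psi$ as conjuncts, and replace each negated literal $\neg S_i(\bar u)$ by the corresponding $\beta$. We may now assume that $\psi$ is positive in $\bar S$ and that $S_i$ ranges over all of $D_i$.

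Write $\psi$ in prenex form $\bar Q\,\theta$, and let $S_{i(j)}(\bar y_j)$, $1\le j\le l$, list the occurrences of $\bar S$ in $\theta$. Let $\theta'$ be the result of replacing the $j$-th occurrence by $b_j=b$, and put
\[
\varphi:=\bar Q\,\exists b\,\exists b_1\dots\exists b_l\Bigl(\theta'\land\bigwedge_i\forall\bar u\,\Bigl(D_i(\bar u)\lor\bigwedge_{j:\,i(j)=i}(b_j\ne b\lor\bar u\ne\bar y_j)\Bigr)\Bigr).
\]
Each index $i$ contributes one occurrence of an atom. By positivity, $\varphi^*$ is equivalent to $\psi$ when there are at least two elements. Now apply \eqref{star}.
\end{proof}

In particular, all definable classes are $\ESO$-definable. Formula definable classes are moreover downward closed and contain all pairs $(K,\emptyset)$. Both kinds of definable classes are closed under intersection and union, since $\varphi\idis\psi$ is expressed by
\[
\exists u\exists v\bigl(\dep{u}\land\dep{v}\land((u=v\land\varphi)\lor((u\ne v\lor\forall y\,y=u)\land\psi))\bigr).
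\]

\begin{lemma}\label{small}
Let $\cK\subseteq\KT$ be closed under isomorphism. If a sentence defines $\cK$ on all models with at least $n_0$ worlds, where $n_0\in\mathbb N$, then $\cK$ is sentence definable. The same holds for formulas, provided that $\cK$ is downward closed and contains all pairs $(K,\emptyset)$.
\end{lemma}

\begin{proof}
Add the conjunct ``there are at least $n_0$ worlds''. Then use $\idis$ to add one disjunct for each of the finitely many isomorphism types of smaller pairs $(K_0,T_0)\in\cK$. For sentences, the disjunct describes the pair up to isomorphism. For formulas, it says that some constant values $\bar z$ enumerate the model as a copy of $K_0$, and that $x$ is one of the $z_i$ corresponding to $T_0$.
\end{proof}

\section{The three types of coherent atoms}

In this section we show that the growth of $\Dim_D$ determines what can be defined from $D$-maximal relations. Fix a $k$-coherent atom $D$ of arity $r$. We write ``maximal'' for ``$D$-maximal''.

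\begin{definition}
The atom $D$ \emph{codes sets} if there is a first-order formula $\theta(x,\bar z,\bar S)$ with the following property. For every infinite or sufficiently large finite set $M$, every subset of $M$ is defined by $\theta$ for suitable elements $\bar z$ and maximal relations $\bar S$ on $M$. It \emph{codes injections} if a single formula defines in this way the graphs of all finite partial injections on $M$.
\end{definition}

A finite list of formulas is as good as a single one, since equalities between additional parameters can select a formula from the list.

\begin{theorem}\label{types}
Every coherent atom $D$ is of exactly one of the following types.
\begin{enumerate}
\item[(A)] $\Dim_D(n)=n^{O(1)}$. There are finitely many formulas of pure equality which, with elements as parameters, define all maximal relations on all sets.
\item[(B)] $\Dim_D(n)=2^{\Theta(n)}$, and $D$ codes sets. There are finitely many first-order formulas which, with subsets as parameters, define all maximal relations on all sets.
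\item[(C)] $\Dim_D(n)\ge2^{\Omega(n\log n)}$, and $D$ codes sets and injections.
\end{enumerate}
\end{theorem}

The atoms of Example \ref{ex} are of types A, B and C, in this order. The proof of the theorem needs four lemmas.

\subsection{Twins in maximal relations}

Elements $a,b$ of $M$ are \emph{twins} in a relation $S$ on $M$ if the transposition $(a\,b)$ preserves $S$. This is an equivalence relation, defined by a formula of quantifier rank $r$ when $S$ is $r$-ary. A permutation of finite support that preserves all twin classes is a product of such transpositions. Hence:
\begin{quote}
$(*)$ Whether a tuple belongs to $S$ depends only on the twin classes of its entries and on the equalities between them.
\end{quote}

Fix a number $c\ge kr+2$ that is at least the quantifier rank of a sentence expressing that $S$ is maximal.

Suppose that $a,b$ are not twins in a maximal relation $S$. Then some $\bar u\in S$ has $(a\,b)\bar u\notin S$. By maximality, $(a\,b)\bar u$ and at most $k-1$ tuples of $S$ form a relation outside $D$. Let $Y$ consist of $a$, $b$, and the entries of $\bar u$ and of these tuples. Then $|Y|\le c$, and $a,b$ are not twins in any $S'\in D$ that contains $S\cap Y^r$. We call $Y$ a \emph{certificate} for $a,b$.

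\begin{lemma}\label{resize}
Let $S$ be maximal on $M$, with twin classes $C_i$, $i\in I$. Let $C'_i$, $i\in I$, be disjoint sets such that for each $i$ either $|C'_i|=|C_i|$, or both sets have at least $c$ elements. Then the $C_i'$ are the twin classes of a maximal relation $S'$ on their union $M'$.
\end{lemma}

\begin{proof}
Call a finite partial injection from $M'$ to $M$ faithful if it maps each $C'_i$ into $C_i$. A faithful map with fewer than $c$ pairs extends to any further element, in either direction. Put $\bar u\in S'$ if $h(\bar u)\in S$ for a faithful $h$ defined on $\bar u$. By $(*)$, the choice of $h$ does not matter. By back and forth, faithful maps preserve all formulas whose quantifier rank and number of free variables sum to at most $c$. In particular they preserve maximality and the twin relation.
\end{proof}

\begin{lemma}\label{jump}
Suppose that there is no finite bound on the number of twin classes of maximal relations. Then for some $\delta>0$ and all sufficiently large $n$, there is a maximal relation on $n$ points with at least $\delta n$ twin classes.
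\end{lemma}

\begin{proof}
We first show that a point can be deleted while keeping a constant fraction of the classes. Let $S$ be maximal on a finite set $M$, with $N\ge2$ twin classes. Choose representatives of the classes and a certificate for each pair of representatives. Since $|M|\ge N$, some $x\in M$ lies in at most $c\binom N2/N=c(N-1)/2$ certificates. Restrict $S$ to $M\setminus\{x\}$, and extend the result to a maximal relation $S'$ on that set.

Let $N'$ be the number of twin classes of $S'$, and let $N_0\ge N-1$ be the number of remaining representatives. Two distinct representatives can be twins in $S'$ only if their certificate contains $x$. So at most $N_0+c(N-1)\le(c+1)N_0$ ordered pairs of remaining representatives are twins. By the Cauchy--Schwarz inequality, at least $N_0^2/N'$ such pairs are twins. Therefore
\begin{equation}\label{drop}
N'\ge\frac{N_0}{c+1}\ge\frac{N}{2c+2}.
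\end{equation}

Now let $m\ge2$. Some maximal relation has $m$ elements no two of which are twins. Restrict it to the union of their certificates, and extend it to a maximal relation there. This gives a finite maximal relation with at least $m$ classes. Delete points as above, and stop just before the number of classes first falls below $m$. By \eqref{drop}, we then have between $m$ and $(2c+2)m$ classes.

By Lemma \ref{resize} we can shrink every class to at most $c$ elements, leaving at most $c(2c+2)m$ points. For any $n\ge c(2c+2)m$, extend the result to a maximal relation on $n$ points. The certificates ensure that at least $m$ classes remain. To finish, take $m=\lfloor n/(c(2c+2))\rfloor$.
\end{proof}

\subsection{Coding sets and injections}

The \emph{defect} $\df(S)$ of a relation $S$ on a finite set is the number of points outside a largest twin class. Suppose that $S$ is preserved by every transposition that fixes a set $Y$ pointwise and preserves $S_1,\dots,S_l$. Intersecting largest twin classes gives
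\begin{equation}\label{subadd}
\df(S)\le|Y|+\df(S_1)+\dots+\df(S_l).
\end{equation}

\begin{lemma}\label{sets}
Suppose that for some $\delta>0$ and all sufficiently large $n$, there is a maximal relation on $n$ points with defect at least $\delta n$. Then $D$ codes sets.
\end{lemma}

\begin{proof}
We first prove a claim about arbitrary relations, by induction on their arity $r$.

\smallskip
\emph{Claim. Given $r$ and $\delta>0$, there are $\varepsilon>0$ and finitely many formulas such that the following holds for large $n$. If $S$ is an $r$-ary relation on $n$ points and $\df(S)\ge\delta n$, then one of the formulas defines, from elements and permuted copies of $S$, a set $U$ with $\varepsilon n\le|U|\le(1-\varepsilon)n$.}
\smallskip

If $\df(S)\le n/2$, let $U$ be a largest twin class, which is definable from any of its elements. This covers the case $r=1$.

Otherwise all twin classes have fewer than $n/2$ elements. We can then greedily choose $\lfloor n/4\rfloor$ disjoint pairs $a_i,b_i$ that are not twins. Put $\tau_i=(a_i\,b_i)$, and pick $\bar u_i\in S$ with $\tau_i\bar u_i\notin S$. Draw an arrow from $i$ to $j\ne i$ if $\bar u_i$ contains $a_j$ or $b_j$. Out-degrees are at most $r$, so the underlying graph is $(2r+1)$-colourable. After renumbering, there are thus no arrows among the indices $1,\dots,m$, where $m=\lfloor n/(10r+10)\rfloor$. For $j\le m$ put
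\[
\pi_j=\tau_1\cdots\tau_j,\qquad\Delta_j=S\sd\pi_jS,\qquad\Gamma_j=S\sd\tau_jS,
\]
where $\sd$ is symmetric difference and $\Delta_0=\emptyset$. Note that $\bar u_i\in\Delta_m$ for all $i\le m$.

We show that $\df(\Delta_m)\ge m$. If not, a largest twin class of $\Delta_m$ contains both $a_i$ and $b_i$ for some $i\le m$. As $n$ is large, it also contains two points $a,b$ that are fixed by $\pi_m$ and do not occur in $\bar u_i$. Then $(a_i\,a)(b_i\,b)\bar u_i\in\Delta_m$. But $\pi_m$ fixes this tuple, and no tuple fixed by $\pi_m$ lies in $\Delta_m$.

Since $\Delta_j=\Delta_{j-1}\sd\pi_{j-1}\Gamma_j$, inequality \eqref{subadd} gives $\df(\Delta_j)\le\df(\Delta_{j-1})+\df(\Gamma_j)$. Suppose that all $\Gamma_j$ have defect at most $n/4$. Then the first $\Delta_j$ with defect at least $m$ has defect at most $n/2$, and its largest twin class serves as $U$.

Suppose instead that $\df(\Gamma_j)>n/4$ for some $j$. Every tuple of $\Gamma_j$ contains $a_j$ or $b_j$. Consider the $2r$ relations of arity $r-1$ obtained from $\Gamma_j$ by fixing one coordinate to $a_j$ or $b_j$. By \eqref{subadd} with $Y=\{a_j,b_j\}$, one of them has defect at least $(n/4-2)/(2r)\ge n/(10r)$. Its permuted copies are definable from elements and permuted copies of $S$, so the induction hypothesis applies. This proves the claim.

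\smallskip
Apply the claim to the maximal relations in the hypothesis. Permuted copies of maximal relations are maximal, and one of the formulas works for infinitely many $n$. By compactness and the Löwenheim--Skolem theorem, on every infinite set $M$ this formula defines, from elements and maximal relations, a set $U$ with $|U|=|M\setminus U|=|M|$.

Let $l=\lceil2/\varepsilon\rceil\ge4$. Partition $M$ into sets $M_1,\dots,M_l$, each of size at most $\varepsilon|M|$ if $M$ is finite, and of size $|M|$ otherwise. Let $Z\subseteq M$. For all $i,j\le l$ there is a permutation $\rho_{ij}$ of $M$ such that $\rho_{ij}U$ contains $M_i\cap Z$ and is disjoint from $M_j\setminus Z$. Then $Z=\bigcup_i\bigcap_j\rho_{ij}U$, which is a definition of the required form.
\end{proof}

\begin{lemma}\label{inj}
Suppose that for some $\delta>0$ and all sufficiently large $n$, there is a maximal relation on $n$ points with at least $\delta n$ twin classes. Then $D$ codes sets and injections.
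\end{lemma}

\begin{proof}
These relations have defect at least $\delta n-1$, so $D$ codes sets by Lemma \ref{sets}. We may therefore use sets as parameters. Let $S$ be maximal on $M$, with $|M|=n$ and $N\ge\delta n$ twin classes.

The \emph{type} of an element $a\notin A$ over a set $A\subseteq M$ is the set of tuples over $A\cup\{\star\}$ that belong to $S$ when $\star$ is replaced by $a$. Say that $A$ \emph{separates} $B$ if the two sets are disjoint and the elements of $B$ have distinct types over $A$. In that case at most $(r-1)|B|$ elements of $A$ already separate $B$, since adding the entries of one distinguishing tuple increases the number of types. Let $s$ be the largest size of a set that is separated by some set. We show that
\begin{equation}\label{manytypes}
N\le(r^2+r)s.
\end{equation}

Put $Z_0=\emptyset$. For $l=1,\dots,r$, let $B_l$ be a largest set that is separated by some $A_l\supseteq Z_{l-1}$. Choose $A_l$ with $|A_l\setminus Z_{l-1}|\le(r-1)|B_l|$, and put $Z_l=A_l\cup B_l$. The sets $B_l$ are pairwise disjoint, and $|Z_r|\le r^2s$.

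Let $a,a'\notin Z_r$ have the same type over $Z_r$. We claim that they have the same type over $M\setminus\{a,a'\}$. Otherwise their types differ over a set $Y$ with $|Y|<r$, and $Y$ is disjoint from some $B_l$. At most one element of $B_l$ shares the type of $a$ and $a'$ over $A_l$. Hence $A_l\cup Y$ separates $B_l\cup\{a\}$ or $B_l\cup\{a'\}$, contradicting the choice of $B_l$.

Thus replacing $a$ by $a'$ in a tuple that does not contain $a'$ does not affect membership in $S$. If more than $r$ elements have this type over $Z_r$, we can also exchange $a$ and $a'$ in a tuple containing both, by three replacements through a spare element of the same type. So the elements of each type either number at most $r$ or are all twins. There are at most $s$ types over $Z_r$, and \eqref{manytypes} follows.

Put $\gamma=\delta/(r^2+r)$. Let $f\colon U\to U'$ be a bijection between disjoint subsets of $M$ of size $m\le\gamma n$. By \eqref{manytypes}, some $A$ with $|A|\le(r-1)m$ separates some $B$ with $|B|=m$. Since $(r+1)m\le n$, there are permutations $\pi,\pi'$ of $M$ that agree on $A$ and satisfy $\pi B=U$ and $\pi'(b)=f(\pi(b))$ for $b\in B$. For $x\in U$ and $y\in U'$, we have $f(x)=y$ exactly when the type of $x$ over $\pi A$ in $\pi S$ equals the type of $y$ over $\pi A$ in $\pi'S$. This defines $f$ from two maximal relations and three sets.

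Any partial injection $f$ on $M$ is the union of the identity on a set and at most $3\lceil2/\gamma\rceil$ such bijections. To see this, colour $M$ with three colours so that $x$ and $f(x)$ get different colours whenever they are distinct, and split each colour class into parts of size at most $\gamma n$.

Finally, let $M$ be infinite and $f$ finite. Define $f$ as above within a sufficiently large finite set $M_0\subseteq M$. Extend the maximal relations used to maximal relations on $M$. Their restrictions to $M_0$ do not change, so it suffices to relativize the definition to the set $M_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{types}]
The three growth rates exclude each other. Note also that a formula with $m$ maximal relations and $l$ elements as parameters defines at most $\Dim_D(n)^mn^l$ relations on $n$ points. Hence coding sets implies $\Dim_D(n)\ge2^{\Omega(n)}$, and coding injections implies $\Dim_D(n)\ge2^{\Omega(n\log n)}$.

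If the number of twin classes of maximal relations has no finite bound, $D$ is of type C by Lemmas \ref{jump} and \ref{inj}. So let $N$ be a bound. By $(*)$, every maximal relation is defined from its twin classes by one of finitely many formulas. In particular, $\Dim_D(n)=O(N^n)$.

Suppose that every maximal relation has at most one twin class with at least $c$ elements. Then its classes are definable from the fewer than $Nc$ elements of the smaller classes, and $D$ is of type A.

Otherwise some maximal relation has two such classes. For all large $n$, Lemma \ref{resize} gives a maximal relation on $n$ points with two classes of size at least $n/3$. Its defect is at least $n/3$. By Lemma \ref{sets}, $D$ codes sets and is of type B.
\end{proof}

\section{The modal fragments for types A and B}

We now identify the invariant classes of $\FO(\cD)$ when no atom is of type C.

\begin{theorem}\label{tame}
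Let $\cD$ be a set of coherent atoms, and let $\cK\subseteq\KT$.
\begin{enumerate}
\item Suppose that all atoms in $\cD$ are of type A. Then $\cK$ is invariant and sentence definable in $\FO(\cD)$ if and only if it is definable in $\MTL$. It is invariant and formula definable if and only if it is definable in $\EMDL$.
\item Suppose that $\cD$ has an atom of type B and none of type C. Then $\cK$ is invariant and sentence definable in $\FO(\cD)$ if and only if it is definable in $\nML[\idis,\E]$. It is invariant and formula definable if and only if it is definable in $\nML[\idis]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Lambda$ be $\ML$ in case (i) and $\nML$ in case (ii). By Proposition \ref{known}, the modal logics to be considered are $\Lambda[\idis,\E]$ and $\Lambda[\idis]$.

Let $\cK$ be invariant and definable in either sense. In the condition given by Lemma \ref{nf}, substitute for each $S_i$ the finitely many definitions from Theorem \ref{types}, assert that the defined relations are maximal, and take the disjunction over the choices of definitions. This shows that $\cK$ is first-order definable in case (i), and definable in monadic $\ESO$ in case (ii).

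The same is then true of the class of pointed models $(K,w)$ such that $(K,R[w])\in\cK$, where $R[w]$ is the set of successors of $w$. This class is closed under bisimulation, so by Proposition \ref{vBJL} some $\alpha\in\Lambda$ defines it. We may assume that $\alpha$ is a positive Boolean combination of literals and of formulas $\Box\beta$ and $\Diamond\beta$ with $\beta\in\Lambda$. For $\nML$, this is achieved by the usual passage to guarded form, which introduces no least fixed points, followed by unfolding.

Given $(K,T)$, add a new world $w$ with successor set $T$, at which all proposition symbols are false. By invariance, $(K,T)\in\cK$ if and only if $\alpha$ holds at $w$. In the Boolean combination $\alpha$, replace the literals by their truth values, $\Box\beta$ by $\beta$, $\Diamond\beta$ by $\E\beta$, and $\lor$ by $\idis$. The truth values are expressed by $p\lor\neg p$ and $\E(p\land\neg p)$. The result defines $\cK$ in $\Lambda[\idis,\E]$.

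If $\cK$ is formula definable, it is also nonempty and downward closed. Write its definition as $\varphi_1\idis\dots\idis\varphi_m$, where each $\varphi_i$ is satisfiable and has the form $\alpha_i\land\bigwedge_j\E\beta_{ij}$ with $\alpha_i\in\Lambda$. Suppose that $K,T\models\alpha_i$. The disjoint union of $(K,T)$ with a pair satisfying $\varphi_i$ again satisfies $\varphi_i$. By downward closure and invariance, $(K,T)\in\cK$. Hence $\alpha_1\idis\dots\idis\alpha_m$ defines $\cK$.

For the converse, all four modal logics define invariant classes, and $\FO(\cD)$ is closed under $\land$ and $\idis$. So it suffices to express each $\alpha\in\Lambda$ by a sentence and by a formula, and $\E\alpha$ by a sentence. In case (i) the standard translation does this. In case (ii), take a set variable for each subformula of $\alpha$. Let $\psi(x,\bar U)$ say that these sets obey the local truth conditions and that $x$ lies in the set for $\alpha$. As only greatest fixed points occur, $\psi(w,\bar U)$ implies $K,w\models\alpha$. The actual extensions of the subformulas make $\psi$ true at all worlds satisfying $\alpha$ simultaneously. Since some atom in $\cD$ codes sets, Lemmas \ref{nf} and \ref{small} give the required definitions.
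\end{proof}

\section{Dependence logic has no effective modal fragment}

In this section we show that Theorem \ref{tame} has no counterpart for sentences once an atom of type C is present. To cover as many candidate logics as possible, we ask very little of them.

\begin{definition}
An \emph{effective logic} is a sequence $\cK_1,\cK_2,\dots$ of subclasses of $\KT$ such that it is decidable, given $e$ and a finite pair $(K,T)$, whether $(K,T)\in\cK_e$. It \emph{captures} the family of classes that occur in the sequence.
\end{definition}

Every logic with a recursively enumerable syntax and decidable model checking on finite models gives such a sequence. This includes every recursively enumerable set of formulas with a computable translation into dependence logic, or even into second-order logic.

\begin{theorem}\label{wild}
Let $\cK_1,\cK_2,\dots$ be an effective logic whose classes are invariant and $\ESO$-definable, and let $\cD$ be a set of coherent atoms.
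\begin{enumerate}
\item If $\cD$ has an atom of type C, then some invariant class that is sentence definable in $\FO(\cD)$ differs from all $\cK_e$.
\item If $\cD$ contains $\dep{x,y}$, then some invariant class that is formula definable in $\FO(\cD)$ differs from all $\cK_e$.
\end{enumerate}
\end{theorem}

The idea is as follows. An invariant $\ESO$ class that rejects a path ending in a loop must also reject some finite unwinding of that path. In an effective logic, the length of such an unwinding can be computed. We construct invariant classes that reject the loops but accept the unwindings up to any prescribed computable length.

\subsection{Paths of computably bounded length}

A \emph{queue machine} has finitely many states, among them an initial state and some halting states, and a finite alphabet containing a letter $\mathtt a$. In a nonhalting state it removes the first letter of its queue. Depending on the state and this letter, it then enters a new state and appends one or two letters. Such machines simulate Turing machines in the standard way, by keeping the tape cyclically in the queue. A step that would append nothing appends a dummy letter instead, and dummy letters are simply copied when read.

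Consider a queue machine that halts on all inputs $\mathtt a^i$, $i\ge1$. For a given $i$, let $\sigma_0\sigma_1\dots$ be the input followed by all the appended letters. At step $n=0,1,\dots$ the machine is in state $q_n$, reads $\sigma_n$, and appends a word $v_n$ starting at position $G_n$. Thus
\[
G_0=i,\qquad G_{n+1}=G_n+|v_n|,\qquad G_n>n.
\]
Let $n^*$ be the step at which it halts, and put $t(i)=G_{n^*}-i$. We call a function $t$ obtained in this way a \emph{clock}. Since $t(i)\ge n^*$, every total computable function is bounded by a clock.

For $i,j\ge1$, an \emph{$(i,j)$-path} is an $R$-path $w_0,\dots,w_{i+j}$ such that $p$ is true at $w_0,\dots,w_{i-1}$, false at $w_i,\dots,w_{i+j-1}$, and true at $w_{i+j}$. Worlds may repeat on a path.

\begin{definition}
Let $t$ be a clock.
\begin{enumerate}
\item $\cQ_t$ is the class of pairs $(K,T)$ such that some world of $T$ begins an infinite path of $p$-worlds, or an $(i,j)$-path with $j\le t(i)$.
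\item $\cU_t$ is the class of pairs $(K,T)$ satisfying one of two conditions. Either $p$ holds at all worlds reachable from $T$ in zero or more steps, or there are $i,j\ge1$ with $j\le t(i)$ such that every path from $T$ with at most $i+j$ edges is an initial segment of an $(i,j)$-path.
\end{enumerate}
\end{definition}

Both classes are invariant, because paths and their continuations can be transferred along bisimulations. Moreover $\cU_t$ is downward closed and contains all pairs $(K,\emptyset)$.

To define these classes, we write a computation of the machine for $t$ along a path. A \emph{tableau} in $K$ consists of a world $x_0$, partial functions $f,g$ on $W$, and a labelling of each world $x$ by a letter $\lt(x)$ and a machine state $\st(x)$. The function $f$ follows the path, and $g$ leads from the letter read to the first letter appended. We require the following first-order conditions.
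\begin{enumerate}
\item[(T1)] The graph of $f$ is contained in $R$, and $p$ holds at $x_0$. No $f$-edge leads from a $\neg p$-world to a $p$-world. Exactly one $f$-edge leads from a $p$-world to a $\neg p$-world, and its target is $g(x_0)$.
\item[(T2)] $\st(x_0)$ is the initial state, and all $p$-worlds have the letter $\mathtt a$.
\item[(T3)] If $g(x)$ is defined, then $f(x)$ is defined and $\st(x)$ is nonhalting. Let $q'$ and $v$ be the new state and the appended word for $\st(x)$ and $\lt(x)$. Then $\st(f(x))=q'$. For $1\le l\le|v|$, the world $f^{l-1}(g(x))$, if defined, has the $l$-th letter of $v$. Finally, $g(f(x))$ and $f^{|v|}(g(x))$ are equal or both undefined.
\item[(T4)] If $x$ is $x_0$ or lies in the range of $f$, and $f(x)$ is undefined, then $p$ fails at $x$ and holds at some $R$-successor of $x$.
\end{enumerate}
The \emph{track} of a tableau is the sequence $x_n=f^n(x_0)$, $n<L$, continued for as long as it is defined. Here $L\le\omega$.

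\begin{lemma}\label{track}
\begin{enumerate}
\item The track of a tableau is an infinite path of $p$-worlds, or it consists of the first $i+j$ worlds of an $(i,j)$-path with $j\le t(i)$.
\item If $j\le t(i)$ and the first $i+j$ worlds of an $(i,j)$-path are distinct, they form the track of a tableau in which $f$ and $g$ are finite injections.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $p$ holds along the whole track, the track is infinite by (T4). Otherwise, by (T1), there is $i$ with $1\le i<L$ such that $p$ holds at $x_n$ exactly for $n<i$, and $g(x_0)=x_i$. Consider the computation on $\mathtt a^i$. We claim that for $n\le n^*$ with $G_n<L$,
\[
\st(x_n)=q_n,\qquad g(x_n)=x_{G_n},\qquad\lt(x_m)=\sigma_m\ \text{ for all }m<G_n.
\]
For $n=0$ this follows from (T1) and (T2). If it holds for $n$, then $\lt(x_n)=\sigma_n$ because $n<G_n$, and (T3) at $x_n$ gives the claim for $n+1$.

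If $G_{n^*}<L$, then $g(x_{n^*})$ is defined and $\st(x_{n^*})$ is halting, contrary to (T3). So $L\le G_{n^*}=i+t(i)$. Put $j=L-i$. Condition (T4) supplies the last world of an $(i,j)$-path.

(ii) Call these worlds $x_0,\dots,x_{L-1}$, where $L=i+j\le G_{n^*}$. Let $f(x_n)=x_{n+1}$ for $n+1<L$. Give $x_m$ the letter $\sigma_m$, and all other worlds the letter $\mathtt a$. Give $x_n$ the state $q_n$ if $n\le n^*$, and choose the remaining states arbitrarily. Let $g(x_n)=x_{G_n}$ for those $n<n^*$ with $G_n<L$. Conditions (T1)--(T4) hold by construction, and $g$ is injective because $G_n$ is strictly increasing.
\end{proof}

\begin{lemma}\label{define}
Let $t$ be a clock. If $\cD$ has an atom of type C, then $\cQ_t$ is sentence definable in $\FO(\cD)$. If $\cD$ contains $\dep{x,y}$, then $\cU_t$ is formula definable in $\FO(\cD)$.
\end{lemma}

\begin{proof}
Consider the following condition: either some set $U$ of $p$-worlds meets $T$ and contains a successor of each of its elements, or there is a tableau with $x_0\in T$. By Lemma \ref{track}(i), it implies $(K,T)\in\cQ_t$.

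Conversely, let $(K,T)\in\cQ_t$. An infinite path of $p$-worlds from $T$ gives a set $U$. If there is no such path, take an $(i,j)$-path from $T$ with $j\le t(i)$. Its first $i$ worlds are distinct, as a repetition would give an infinite path of $p$-worlds. Repetitions among the next $j$ worlds can be cut out, which only decreases $j$. So Lemma \ref{track}(ii) gives a tableau with finite injections $f$ and $g$.

The condition therefore defines $\cQ_t$, and its witnesses can be chosen to be an element, sets and finite injections. Replace the sets and functions by the coding formulas of an atom of type C, keeping the first-order requirement that they form a witness. Lemmas \ref{nf} and \ref{small} give a sentence for $\cQ_t$.

For $\cU_t$, let $T\ne\emptyset$. The first alternative in its definition says that $T$ is contained in a set of $p$-worlds that is closed under successors. For the second, we ask for a tableau and a partial function $h$ such that $h(w)=x_0$ for all $w\in T$, and such that:
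\begin{enumerate}
\item[(T5)] If $h(y)=x$, then $x$ and $y$ agree on $p$, and $y$ has a successor. Every successor $y'$ of $y$ has $h(y')=f(x)$ if $f(x)$ is defined, and satisfies $p$ otherwise.
\end{enumerate}
Given these, every path $y_0,y_1,\dots$ from $T$ has $h(y_n)=x_n$ for $n<L$. The two cases of Lemma \ref{track}(i) then yield the two alternatives in the definition of $\cU_t$.

Conversely, assume that the second alternative holds for $i$ and $j$. For $d<i+j$, let $T_d$ be the set of endpoints of paths from $T$ with $d$ edges. These sets are pairwise disjoint. Indeed, let $y\in T_d$. If $p$ holds at $y$, the distance from $y$ to the nearest $\neg p$-world is $i-d$. Otherwise the distance from $y$ to the nearest $p$-world is $i+j-d$. So $y$ determines $d$. Hence Lemma \ref{track}(ii) applies to any $(i,j)$-path from $T$, and we can let $h$ map $T_d$ to $x_d$.

The maximal relations of $\dep{x,y}$ are the graphs of total functions. On a model with at least two worlds, every set is the set of fixed points of a total function, and every partial function is the restriction of a total function to a set. So both of our conditions have the second form in Lemma \ref{nf}. Join the resulting formulas by $\idis$ and apply Lemma \ref{small}.
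\end{proof}

\subsection{The diagonal argument}

\begin{proof}[Proof of Theorem \ref{wild}]
Let $P_{i,j}$ be the model consisting of a single $(i,j)$-path with distinct worlds. Let $P_{i,\infty}$ be the finite model consisting of a path of $i$ worlds satisfying $p$, followed by one $\neg p$-world with a loop. In both, the other proposition symbols are false and the team consists of the first world. For every clock $t$, the pair $P_{i,j}$ belongs to both $\cQ_t$ and $\cU_t$ if $j\le t(i)$, while $P_{i,\infty}$ belongs to neither.

Suppose that $P_{e,j}\in\cK_e$ for all $j\ge1$. Since $\ESO$ sentences are preserved under ultraproducts, $\cK_e$ contains a nonprincipal ultraproduct of these pairs. Its team is a single world. The part reachable from that world is an infinite path, on which $p$ holds exactly at the first $e$ worlds. So the ultraproduct is team bisimilar to $P_{e,\infty}$, and $P_{e,\infty}\in\cK_e$.

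It follows that the function
\[
F(e)=\begin{cases}
1&\text{if }P_{e,\infty}\in\cK_e,\\
\text{the least $j$ with }P_{e,j}\notin\cK_e&\text{otherwise}
\end{cases}
\]
is total. It is computable because the logic is effective. Choose a clock $t$ with $t(e)\ge F(e)$ for all $e$.

If $P_{e,\infty}\in\cK_e$, this pair distinguishes $\cK_e$ from both $\cQ_t$ and $\cU_t$. Otherwise $P_{e,F(e)}$ does. So neither class occurs among the $\cK_e$, and the theorem follows from Lemma \ref{define}.
\end{proof}

The theorem applies to every logic that contains $\FO(\{\dep{x,y}\})$ and translates into $\ESO$. Independence logic \cite{GV} is one of these.

\begin{corollary}
Over the class of all Kripke models, no effective logic captures the invariant classes that are sentence definable in dependence logic, and none captures those that are formula definable. The same holds for independence logic, and for the invariant classes defined by $\ESO$ sentences.
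\end{corollary}

The modal logics in Theorem \ref{tame} are effective. Hence Theorems \ref{types}, \ref{tame} and \ref{wild} together give an exact criterion.

\begin{corollary}
Let $\cD$ be a set of coherent atoms. The invariant classes that are sentence definable in $\FO(\cD)$ are captured by an effective logic if and only if $\Dim_D(n)=2^{O(n)}$ for each $D\in\cD$. In that case they are captured by $\MTL$ if each $\Dim_D$ is polynomially bounded, and by $\nML[\idis,\E]$ otherwise.
\end{corollary}

\begin{remark}
If only finite models are admitted, the invariant sentences of dependence logic do have an effective syntax, by the quotient method of Otto \cite{Otto}. Given a sentence, evaluate it in the bisimulation quotient of the part reachable from $T$, or in a fixed model with the empty team if $T=\emptyset$. The resulting property is invariant and in NP, so it is definable in dependence logic by \cite{Fagin,Va07}. It agrees with the original sentence whenever that sentence is invariant on finite models.
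\end{remark}

\section{Summary}

We have shown that, over arbitrary Kripke models, the bisimulation-invariant fragments of dependence logic and of $\ESO$ are captured by no effective logic. For first-order logic with constancy and any set of coherent atoms, the growth of upper dimension decides between three outcomes for the invariant sentences. Polynomial growth gives $\MTL$, exponential growth adds greatest fixed points, and any faster growth rules out an effective characterization. For formulas with one free variable, the first two outcomes are $\EMDL$ and $\nML[\idis]$.

For formulas, we proved the third outcome only in the presence of $\dep{x,y}$. We do not know whether it holds for every atom of type C. A test case is the atom consisting of the graphs of partial injections, where the many-to-one function $h$ of Lemma \ref{define} is not directly available. It would also be of interest to extend the classification to atoms that are not downward closed, such as inclusion atoms.

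\begin{thebibliography}{99}

\bibitem{vB} van Benthem, J., \emph{Modal Correspondence Theory}, Ph.D. thesis, University of Amsterdam (1976).

\bibitem{EHMMVV} Ebbing, J., L. Hella, A. Meier, J.-S. Müller, J. Virtema and H. Vollmer, \emph{Extended modal dependence logic}, in: WoLLIC, 2013, pp.~126--137.

\bibitem{Fagin} Fagin, R., \emph{Generalized first-order spectra and polynomial-time recognizable sets}, in: Complexity of Computation, SIAM--AMS Proceedings \textbf{7} (1974), pp.~43--73.

\bibitem{Ga} Galliani, P., \emph{Characterizing downwards closed, strongly first-order, relativizable dependencies}, J. Symbolic Logic \textbf{84} (2019). arXiv:1809.00179.

\bibitem{GV} Grädel, E. and J. Väänänen, \emph{Dependence and independence}, Studia Logica \textbf{101} (2013), pp.~399--410.

\bibitem{HLSV} Hella, L., K. Luosto, K. Sano and J. Virtema, \emph{The expressive power of modal dependence logic}, in: Advances in Modal Logic \textbf{10} (2014). arXiv:1406.6266.

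\bibitem{HLV} Hella, L., K. Luosto and J. Väänänen, \emph{Dimension in team semantics} (2023). arXiv:2304.03354.

\bibitem{Hodges} Hodges, W., \emph{Compositional semantics for a language of imperfect information}, Logic Journal of the IGPL \textbf{5} (1997), pp.~539--563.

\bibitem{JL} Janin, D. and G. Lenzi, \emph{Relating levels of the mu-calculus hierarchy and levels of the monadic hierarchy}, in: LICS, 2001, pp.~347--356.

\bibitem{JW} Janin, D. and I. Walukiewicz, \emph{On the expressive completeness of the propositional mu-calculus with respect to monadic second order logic}, in: CONCUR, 1996, pp.~263--277.

\bibitem{Ko} Kontinen, Jarmo, \emph{Coherence and Complexity in Fragments of Dependence Logic}, Ph.D. thesis, University of Amsterdam (2010).

\bibitem{KMSV} Kontinen, Juha, J.-S. Müller, H. Schnoor and H. Vollmer, \emph{A van Benthem theorem for modal team semantics}, in: CSL, 2015. arXiv:1410.6648.

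\bibitem{LT} Laskowski, M. C. and C. Terry, \emph{Jumps in speeds of hereditary properties in finite relational languages}, J. Combin. Theory Ser. B \textbf{154} (2022).

\bibitem{Otto} Otto, M., \emph{Bisimulation-invariant PTIME and higher-dimensional $\mu$-calculus}, Theoret. Comput. Sci. \textbf{224} (1999), pp.~237--265.

\bibitem{Ro} Rönnholm, R., \emph{The expressive power of $k$-ary exclusion logic}, Ann. Pure Appl. Logic \textbf{170} (2019).

\bibitem{Sh73} Shelah, S., \emph{There are just four second-order quantifiers}, Israel J. Math. \textbf{15} (1973), pp.~282--300.

\bibitem{Sh00} Shelah, S., \emph{On quantification with a finite universe}, J. Symbolic Logic \textbf{65} (2000). arXiv:math/9809201.

\bibitem{ST} Stolboushkin, A. P. and M. A. Taitslin, \emph{Finite queries do not have effective syntax}, Information and Computation \textbf{153} (1999).

\bibitem{Va07} Väänänen, J., \emph{Dependence Logic}, Cambridge University Press, 2007.

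\bibitem{Va08} Väänänen, J., \emph{Modal dependence logic}, in: New Perspectives on Games and Interaction, Texts in Logic and Games \textbf{4}, 2008, pp.~237--254.

\end{thebibliography}
\end{document}
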